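# Urn Couplings and the Cost of Converting Samples between Multiples of a Population

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luh and Pippenger have given an urn procedure that, without knowing a population $C$ of $N$ values, turns $n$ draws without replacement from $k$ copies of $C$ into $n$ such draws from $l$ copies, provided that $k$ divides $l$. We ask how many draws are needed otherwise, by any procedure that sees only the values drawn. Fix $l>k\ge2$ with $k\nmid l$, put $b=\lceil l/k\rceil+1$, and require the error in total variation to vanish as $N\to\infty$, uniformly over all populations (repeated values allowed). If $n=o(N^{1-1/b})$, then $n$ draws still suffice. If $n/N^{1-1/b}\to\infty$ and $n=o(N)$, the number of draws necessary and sufficient jumps to
$$\left(\frac{k\sin(\pi/k)}{1+\sin(\pi/k)}+o(1)\right)N.$$
With any smaller constant, the error of every procedure tends to one. For $k=2$ we also find the exact constant when $n$ is proportional to $N$.

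## 1. Introduction

In 2011, Luh and Pippenger [L2] used balls and urns to reprove and extend Hoeffding's comparison [H] of sampling with and without replacement. Their construction gives the following theorem. Here and below, $C$ is a population of $N$ real values, not necessarily distinct; $kC$ consists of $k$ copies of each individual in $C$; and a *sample* is an ordered random sample without replacement.

*Theorem 1.1:* (K. J. Luh and N. Pippenger) Suppose that $k$ divides $l$ and $n\le kN$. There is a random map $\sigma$ of $\{1,\ldots,n\}$ into itself, whose distribution does not depend on the values in $C$, with the following property. If $X_1,\ldots,X_n$ is a sample from $kC$, independent of $\sigma$, then $X_{\sigma(1)},\ldots,X_{\sigma(n)}$ is a sample from $lC$. The sums $S_n$ and $T_n$ of these two samples satisfy ${\rm Ex}[T_n\mid S_n]=S_n$.

(This is what the proof of [L2, Proposition 3.1] yields for the population $kC$.) Luh and Pippenger posed two questions. The first asks for a martingale coupling of $S_n$ and $T_n$ when $k<l$ and $k\nmid l$. The second, which concerns Pólya urns, was answered by Ben-Hamou, Peres and Salez [B1], with another procedure that builds one sample from the other without consulting the population.

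Our goal is to find out how far Theorem 1.1 can be extended when $k\nmid l$. We shall allow the procedure to inspect the values it receives, to use extra draws, and to make a small error.

An *$(m,n)$-converter* is a randomized procedure that maps a sequence of $m\le kN$ values to a sequence of $n\le lN$ values. It may depend on $N,k,l,m,n$, but not on $C$. It sees only values, so it cannot tell apart individuals of equal value. Its *error* is the supremum over $C$ of the total variation distance between its output, when its input is a sample of size $m$ from $kC$, and a sample of size $n$ from $lC$. We write $\delta(m,n)$ for the infimum of the error over all $(m,n)$-converters. This quantity is nonincreasing in $m$ and nondecreasing in $n$. Theorem 1.1 gives $\delta(n,n)=0$ when $k\mid l$.

From now on we fix $l>k\ge2$ with $k\nmid l$, and put
$$r=\frac lk,\qquad b=\lceil r\rceil+1,\qquad p_k=\frac{\sin(\pi/k)}{1+\sin(\pi/k)}.$$
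Thus $\binom rh>0$ for $0\le h<b$, while $\binom rb<0$. The sizes $m$ and $n$ will depend on $N$, and limits will be taken as $N\to\infty$.

*Theorem 1.2:*

(a) If $n=o(N^{1-1/b})$, then $\delta(n,n)\to0$.

(b) If $n/N^{1-1/b}\to\infty$ and $\limsup m/(kN)<p_k$, then $\delta(m,n)\to1$.

(c) If $n=o(N)$ and $\liminf m/(kN)>p_k$, then $\delta(m,n)\to0$.

For example, $N^{0.66}$ draws from $3C$ can be imitated with $N^{0.66}$ draws from $2C$, but $N^{0.67}$ draws from $3C$ cost $(1+o(1))N$ draws from $2C$. After the jump, and as long as $n=o(N)$, the asymptotic cost $kp_kN$ depends on neither $n$ nor $l$. The coefficient $kp_k$ is $1$ for $k=2$, and increases to $\pi$ as $k\to\infty$.

For larger samples we have the following bounds.

*Theorem 1.3:* Suppose that $m/(kN)\to p$ and $n/(lN)\to q$, where $0<p,q<1$.

(a) If $1-p>(1-q)^r/(1+\sin(\pi/k))$, then $\delta(m,n)\to1$.

(b) If $1-p<(1-q)^r/2$, then $\delta(m,n)\to0$.

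For $k=2$ these bounds meet, and the threshold is $m\sim\bigl(2-(1-q)^{l/2}\bigr)N$.

Our lower bounds show that no procedure ignorant of the population can settle the first question of Luh and Pippenger in general. They do not exclude a martingale coupling designed for a known population.

We shall illustrate the obstruction in the easy case of zero error. Let $b\le n\le m\le N$, and let $C$ consist of $a$ red and $N-a$ blue balls. Let $\phi(x)$ be the probability that the first $b$ outputs are red, given that $x$ inputs are red. This probability does not depend on $a$. A converter without error would satisfy
$$\sum_x\phi(x)\binom{ka}{x}\binom{kN-ka}{m-x}\Big/\binom{kN}{m}=\binom{la}{b}\Big/\binom{lN}{b}$$
for $a=0,\ldots,N$. Both sides are polynomials in $a$ of degree at most $N$, so they would also agree at $a=1/k$. But there the left side is nonnegative and the right side is negative. To prove Theorem 1.2(b), we shall turn this extrapolation to a fictitious population into a statistical test on actual populations.

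In the comparison of experiments, which goes back to Blackwell [B2], the quantity $\delta$ is the deficiency of Le Cam [L1]. Axelrod et al. [A] have studied the deficiency of one independent sample with respect to a larger one, under the name "sample amplification". We shall borrow two ideas from work on estimation in finite populations. One is the construction of unbiased estimators by triangular inversion, as in Goodman [G]. The other is the study of Bernoulli sampling through holomorphic functions on the disc $|u-(1-p)|\le p$, as in Jana, Polyanskiy and Wu [J]. The constant $p_k$ is the value of $p$ at which $u\mapsto u^k$ ceases to be injective on this disc.

In Section 2 we shall prove Theorem 1.2(a). In Section 3 we shall prove the lower bounds, Theorems 1.2(b) and 1.3(a). In Section 4 we shall construct the converters for Theorems 1.2(c) and 1.3(b). We write
$$(s)_h=s(s-1)\cdots(s-h+1),\qquad B_p(s,x)=\binom sx p^x(1-p)^{s-x},$$
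and $[t^h]f(t)$ for the coefficient of $t^h$ in $f(t)$.

## 2. Proof of Theorem 1.2(a)

Put $M=kN$, and let $n\le M$. We first recall the construction of [L2], supposing for the moment that $r$ is a positive integer. An urn contains $M$ cohorts of $r$ balls each, and $n$ balls are drawn without replacement. Grouping the draws by cohort gives a partition $\omega$ of $\{1,\ldots,n\}$. If its blocks, ordered by their least elements, are $I_1,\ldots,I_j$, then its probability is
$$w(\omega)=\frac{(M)_j\,(r)_{|I_1|}\cdots(r)_{|I_j|}}{(rM)_n}.$$

Let $X$ be an independent sample of size $n$ from $kC$, and let $X^\omega$ be the sequence having $X_i$ in every position of $I_i$. This amounts to assigning the individuals of $kC$ to the cohorts by a uniformly random bijection, so $X^\omega$ is a sample from $rkC$. Thus, if each value $v$ occurs $s_v$ times in $kC$ and $n_v$ times in a sequence $y$, then
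$$\sum_\omega w(\omega)\Pr[X^\omega=y]=\frac{\prod_v(rs_v)_{n_v}}{(rM)_n}.\tag{2.1}$$

After multiplication by $(rM)_n$, this is a polynomial identity in $r$. It therefore holds for $r=l/k$, when its right side is the distribution of a sample from $lC$. Summing over $y$ shows that the weights $w(\omega)$ still add up to one. A weight can now be negative, but only if $\omega$ has a block of size at least $b$. (In particular, Theorem 1.1 survives unchanged for $n<b$.)

Let $-\eta$ be the sum of the negative weights. Our converter chooses $\omega$ with probability $\max\{w(\omega),0\}/(1+\eta)$ and outputs $X^\omega$. If $P$ is its output distribution, then (2.1) expresses the desired distribution as $(1+\eta)P-\eta P'$ for some probability distribution $P'$. The error is therefore at most $\eta$.

To bound $\eta$, suppose that $n\le M/3$, and put
$$U_n=\sum_\omega(M)_j\,\bigl|(r)_{|I_1|}\cdots(r)_{|I_j|}\bigr|.$$
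Partitions having a block of size $h$ contribute at most $\binom nh|(r)_h|\,M\,U_{n-h}$ to this sum. Appending $h$ singleton blocks shows that $U_n\ge(M-n)^hU_{n-h}$. Since $|\binom rh|\le1$ for $h\ge\lceil r\rceil$, and $\sum_\omega|w(\omega)|=1+2\eta$, we obtain
$$\frac{\eta}{1+2\eta}\le M\sum_{h\ge b}\left(\frac n{M-n}\right)^h=O\!\left(\frac{n^b}{N^{b-1}}\right).$$
Hence $\eta\to0$ when $n=o(N^{1-1/b})$. $\square$

## 3. Proof of the Lower Bounds

We begin by constructing the coefficients of our test.

*Lemma 3.1:* Let $0<p<1$ and $0\le q<1$ satisfy $1-p>(1-p_k)(1-q)^r$. Then there are an integer $A\ge1$ and real numbers $\lambda_0,\ldots,\lambda_A$ such that
$$\sum_a\lambda_aB_p(ka,x)\ge0\quad\text{for every }x\ge0,\tag{3.1}$$
$$\sum_a\lambda_a\binom{la}{b}(1-q)^{la}<0.\tag{3.2}$$

*Proof:* Put $\beta=(1-q)^r$, and choose $c$ with $1-p_k<c<1$ and $\beta c\le1-p$. It will suffice to find a real polynomial $Q(u)$, involving only powers of $u^k$, whose Taylor coefficients at $c$ are all nonnegative and which satisfies
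$$[t^b]\,Q\bigl((1+t)^r\bigr)<0.\tag{3.3}$$
Indeed, define the $\lambda_a$ by $\sum_a\lambda_au^{ka}=Q(u/\beta)$. The sum in (3.1) is then $[t^x]\,Q((1-p+pt)/\beta)$, which is nonnegative because $(1-p)/\beta\ge c$. The sum in (3.2) is the coefficient in (3.3).

The polynomial $u$ has both of the required sign properties, but it is not a polynomial in $u^k$. We shall approximate it by one. Since $c>1-p_k$, we can choose $R$ with
$$1-c<R<c\sin(\pi/k).$$
The disc $\Delta=\{u:|u-c|\le R\}$ has $1$ in its interior, and lies in the open sector $|\arg u|<\pi/k$.

Runge's theorem states that a holomorphic function on a simply connected plane domain can be approximated by polynomials, uniformly on compact subsets. We apply it to the principal $k$-th root on ${\bf C}\setminus(-\infty,0]$ and the compact set $\{u^k:u\in\Delta\}$. For every $\eta>0$ we obtain a polynomial $Q_0(u)$, involving only powers of $u^k$, such that
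$$|Q_0(u)-u|\le\eta\quad\text{on }\Delta.$$
Since $\Delta$ is symmetric about the real axis, we may replace the coefficients of $Q_0$ by their real parts. By Cauchy's estimate, the $x$-th Taylor coefficient of $Q_0$ at $c$ is at least $-\eta R^{-x}$. Cauchy's estimate on a small fixed circle about $t=0$ also gives
$$[t^b]\,Q_0\bigl((1+t)^r\bigr)=\binom rb+O(\eta).\tag{3.4}$$

It remains to repair any negative Taylor coefficients. Put $d=c+R>1$. The $x$-th Taylor coefficient at $c$ of $\sum_{a\ge0}(u/d)^{ka}$ is
$$f_x=c^{-x}\sum_{a\ge0}\binom{ka}{x}\left(\frac cd\right)^{ka}\ge\frac{(c/d)^k}{k}\,c^{-x}\sum_{s\ge0}\binom sx\left(\frac cd\right)^s=\kappa R^{-x},$$
where $\kappa=(c/d)^kd/(kR)>0$. (The inequality follows by rounding each $s$ up to a multiple of $k$.) Define $\epsilon>0$ by
$$\epsilon\sum_{a\ge0}\binom{la}{b}d^{-ka}=\frac12\left|\binom rb\right|.$$
Choose $\eta<\epsilon\kappa$ so small that the coefficient in (3.4) is less than $\frac12\binom rb$, and set
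$$Q(u)=Q_0(u)+\epsilon\sum_{a=0}^A(u/d)^{ka}.$$
Then (3.3) holds for every $A$. The Taylor coefficients of $Q$ at $c$ of order exceeding $\deg Q_0$ are nonnegative. The finitely many others are positive when $A$ is large, because $\epsilon f_x>\eta R^{-x}$. $\square$

*Proposition 3.2:* Let $p$ and $q$ be as in Lemma 3.1. Suppose that $m/(kN)\to p$, $n/(lN)\to q$ and $n^b/N^{b-1}\to\infty$. Then $\delta(m,n)\to1$.

*Proof:* We shall choose the population at random. Let $H=\lfloor2N/(A(A+1))\rfloor$. To the values $v=1,\ldots,(A+1)H$ we assign multiplicities $a(v)\in\{0,\ldots,A\}$, uniformly among the assignments that use each multiplicity exactly $H$ times. The population contains $a(v)$ individuals of value $v$, and its remaining individuals have value $0$.

For a sequence $Y$ of length $n$, let $y_v$ be the number of occurrences of $v$. With $v$ ranging over $1,\ldots,(A+1)H$, put
$$W=\#\{v:y_v=b\},\qquad Z=\sum_{v:\,y_v=b}\lambda_{a(v)},\qquad L=H\left(\frac n{lN}\right)^b.$$
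By hypothesis, $L\to\infty$.

Suppose first that $Y$ is a sample from $lC$. Consider two values having $s$ and $s'$ copies in $lC$, where $b\le s,s'\le lA$. The first occurs exactly $b$ times with probability
$$\binom sb\frac{(n)_b\,(lN-n)_{s-b}}{(lN)_s}\sim\binom sb\left(\frac n{lN}\right)^b(1-q)^{s-b}.$$
Both do so with probability
$$\binom sb\binom{s'}b\frac{(n)_{2b}\,(lN-n)_{s+s'-2b}}{(lN)_{s+s'}},$$
which is asymptotic to the product of the separate probabilities. Thus the number of $v$ with $a(v)=a$ and $y_v=b$ has mean $\bigl(\binom{la}b(1-q)^{la-b}+o(1)\bigr)L$ and variance $o(L^2)$. It follows that $W/L$ and $Z/L$ converge in probability to constants, the second of which is negative by (3.2). Hence there are constants $w,\alpha>0$ such that the event
$$E=\{W\le wL\ \text{ and }\ Z\le-2\alpha L\}$$
has probability tending to one.

Suppose now that $Y$ is the output of a converter whose input is a sample $X$ of size $m$ from $kC$. Let $x_v$ be the number of occurrences of $v$ in $X$, and put
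$$H_{a,x}=\#\{v:a(v)=a,\ x_v=x\}\qquad(0\le a\le A,\ 0\le x\le kA).$$
The same calculation of two moments shows that $H_{a,x}/H\to B_p(ka,x)$ in probability. Let
$$\mu=\min_x\frac{\sum_a\lambda_aH_{a,x}}{\sum_aH_{a,x}},$$
the minimum being over those $x$ for which the denominator is nonzero. Each denominator, divided by $H$, has a limit of at least $B_p(kA,x)>0$. Thus (3.1) gives
$$\Pr[\mu<-\alpha/w]\to0.\tag{3.5}$$

We now condition on $X$, $Y$ and the table $(H_{a,x})$. Given the assignment $a(\cdot)$, the probability of the sequence $X$ is proportional to $\prod_v(ka(v))_{x_v}$, which depends on the assignment only through the table. Given $X$, the output $Y$ is independent of the assignment. The assignment is therefore conditionally uniform among those with the given table. That is, the multiplicities are permuted uniformly at random within each class $\{v:x_v=x\}$, independently for different classes.

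Under this conditioning, $Z$ is a sum of $W$ terms. Each has mean at least $\mu$ and absolute value at most $\lambda=\max_a|\lambda_a|$. Any two of them are either independent or are two draws without replacement from one class, so their covariance is nonpositive. Thus $Z$ has conditional mean at least $W\mu$ and conditional variance at most $W\lambda^2$. When $W\le wL$ and $\mu\ge-\alpha/w$, the conditional mean is at least $-\alpha L$. Chebyshev's inequality now gives
$$\Pr[E]\le\Pr[\mu<-\alpha/w]+\frac{w\lambda^2}{\alpha^2L}.$$
By (3.5), this bound tends to zero, and it does not depend on the converter.

The difference between the two probabilities of $E$, averaged over the population, is thus $1-o(1)$. For every converter, some population achieves at least this average. $\square$

Theorem 1.3(a) is the case $q>0$ of Proposition 3.2. For Theorem 1.2(b), choose $p$ with $\limsup m/(kN)<p<p_k$. By the monotonicity of $\delta$, we may increase $m$ to $\lfloor pkN\rfloor$ and decrease $n$ to $\min\{n,\lfloor N/\log N\rfloor\}$. Proposition 3.2 then applies with $q=0$.

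## 4. Proof of the Upper Bounds

Our converters will treat each value separately, by means of the following proposition.

*Proposition 4.1:* Let $0<p,q<1$. Suppose that either

(a) $p>p_k$, and $q$ is sufficiently small in terms of $k$, $l$ and $p$; or

(b) $1-p\le(1-q)^r/2$.

Then there is a stochastic matrix $K(x,y)$, indexed by the nonnegative integers, such that
$$\sum_xB_p(ka,x)\,K(x,y)=B_q(la,y)\quad\text{for all integers }a,y\ge0.\tag{4.1}$$

Let us first see how such a matrix yields a converter. Choose $m'$ with the binomial distribution ${\rm Bin}(kN,p)$. The first $m'$ draws from $kC$ include each individual independently with probability $p$. For each value that appears $x\ge1$ times among these draws, produce $y$ copies with probability $K(x,y)$, independently for different values. The case $a=0$ of (4.1) gives $K(0,0)=1$, so values that do not appear need no attention.

By (4.1), the result is distributed as the multiset obtained by including each individual of $lC$ independently with probability $q$. Given that it has at least $n$ elements, its first $n$ elements in a random order form a sample from $lC$. The procedure fails only if $m'>m$ or fewer than $n$ elements are produced. Thus
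$$\delta(m,n)\le\Pr[{\rm Bin}(kN,p)>m]+\Pr[{\rm Bin}(lN,q)<n].\tag{4.2}$$
Theorem 1.2(c) follows from (4.2) and case (a), with $p_k<p<\liminf m/(kN)$ and a small fixed $q$. Theorem 1.3(b) follows from (4.2) and case (b), after $p$ is slightly decreased and $q$ slightly increased.

We turn to the proof of Proposition 4.1. Put
$$c=1-p,\qquad\beta=(1-q)^r,\qquad\tau=q/(1-q).$$
For every function $G$ on the nonnegative integers there is a unique function $\widehat G$, its *unbiased estimator*, such that $G(s)=\sum_xB_p(s,x)\widehat G(x)$ for all $s\ge0$. This system is triangular, so $\widehat G(x)$ is a fixed real linear combination of $G(0),\ldots,G(x)$. The binomial theorem shows that, for complex $u$,
$$G(s)=\binom sh u^{s-h}\quad\text{has}\quad\widehat G(x)=\binom xh(u-c)^{x-h}p^{-x}.\tag{4.3}$$
(Here $0^0=1$, and a term with a vanishing binomial coefficient is zero.) In particular, $\widehat1=1$.

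Define
$$G_y(s)=\binom{rs}{y}q^y(1-q)^{rs-y}=\tau^y\beta^s\binom{rs}y.$$
We shall find real functions $P_0,P_1,\ldots$, only finitely many of them nonzero at any given $s$, that satisfy the following three conditions.

(P-1) $P_y(s)=G_y(s)$ whenever $k$ divides $s$.

(P-2) $\sum_yP_y(s)=1$ for every $s\ge0$.

(P-3) $\widehat P_y(x)\ge0$ for all $x,y\ge0$.

The matrix $K(x,y)=\widehat P_y(x)$ then satisfies the proposition. Our freedom lies in the values of $P_y(s)$ for $k\nmid s$. The next two lemmas show how to use it.

*Lemma 4.2:* Let $y\ge1$ and $J=\lfloor(y-1)/r\rfloor+1$, so that $1\le J\le y$. Then
$$\binom{rs}y=\Pi(s)\left(1-\sum_{j=0}^{J-1}\frac{\gamma_j}{s-j}\right),\qquad\gamma_j\ge0,\qquad\sum_{j=0}^{J-1}\frac{\gamma_j}{J-j}\le1,\tag{4.4}$$
where $\Pi$ is a polynomial of degree $y$, with leading coefficient $r^y/y!$ and all its roots in $[0,y]$. Moreover, $\Pi(s)$ is a nonnegative linear combination of $\binom sJ,\ldots,\binom sy$.

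*Proof:* The roots of $\binom{rs}y$ are $0,1/r,\ldots,(y-1)/r$, and they all lie in $[0,J)$. For $0\le j<J$, the number $\alpha_j=\lceil rj\rceil/r$ is one of them, and it lies in $[j,j+1)$ because $r>1$. Let $\Pi$ be obtained from $\binom{rs}y$ by moving each root $\alpha_j$ to $j$.

Then $\Pi(s)$ is a positive multiple of $\binom sJ$ times $y-J$ factors $s-\alpha$ with $\alpha<J$. The last assertion of the lemma follows by repeated use of
$$(s-\alpha)\binom sh=(h+1)\binom s{h+1}+(h-\alpha)\binom sh.$$

Expanding $\binom{rs}y/\Pi(s)=\prod_j(s-\alpha_j)/(s-j)$ in partial fractions gives the identity in (4.4), with
$$\gamma_j=(\alpha_j-j)\prod_{h\ne j}\frac{j-\alpha_h}{j-h}.$$
Each factor in the product is positive, since $\alpha_h$ and $h$ lie on the same side of $j$. Finally, $\prod_j(J-\alpha_j)/(J-j)>0$, which gives the last inequality in (4.4). $\square$

*Lemma 4.3:* Let $y$, $J$ and $\Pi$ be as in Lemma 4.2, and suppose that $\beta>c$. Let $\nu$ be a complex measure of total variation at most one on the convex set
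$$\Omega=\{\zeta:|\zeta|\le1,\ |\beta\zeta-c|\le\beta-c\}.$$
Let $P$ be a real function that vanishes for $s<J$ and satisfies
$$P(s)=\tau^y\beta^s\,\Pi(s)\left(1-\int\zeta^{s-J}\,d\nu(\zeta)\right)\quad\text{for }s\ge J.$$
Then $\widehat P\ge0$.

*Proof:* By Lemma 4.2, $P$ is a nonnegative linear combination of the functions
$$\binom sh\beta^{s-h}-\int\zeta^{h-J}\binom sh(\beta\zeta)^{s-h}\,d\nu(\zeta)\qquad(J\le h\le y).$$
By (4.3), their estimators are
$$\binom xhp^{-x}\left((\beta-c)^{x-h}-\int\zeta^{h-J}(\beta\zeta-c)^{x-h}\,d\nu(\zeta)\right).$$
These have nonnegative real parts by the definition of $\Omega$, and $\widehat P$ is real. $\square$

Since $1/(s-j)=\int_0^1u^{s-j-1}\,du$ for $s\ge J$, formula (4.4) supplies a measure on $[0,1]$. In case (b) this interval lies in $\Omega$. In case (a) we shall move the part of the measure near $0$ onto a circular arc, in a way that cannot be detected at multiples of $k$.

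*Proof of Proposition 4.1(a):* The hypothesis $p>p_k$ says that $c\sin(\pi/k)<p$, so the ray $\arg\zeta=\pi/k$ meets the open disc $|\zeta-c|<p$. Choose $\rho,\epsilon\in(0,1)$ with $|\rho e^{i\pi/k}-c|\le p-3\epsilon$. The same bound then holds on the whole arc
$$\Gamma=\{\rho e^{i\theta}:|\theta|\le\pi/k\}.$$
Take $q<1/2$ so small that $1-\beta\le\epsilon$. Then
$$\beta-c\ge p-\epsilon,\qquad|\beta\zeta-c|\le p-2\epsilon\quad\text{for }\zeta\in\Gamma.\tag{4.5}$$
Thus $\Omega$ contains $\Gamma$. Being convex and containing $1$, it also contains $[\rho,1]$.

Fix $y\ge1$, and use the notation of Lemma 4.2. Let $s_0$ be the least multiple of $k$ that is at least $J$. For $0\le u<1$, the Poisson kernel with parameter $u^k$, in the variable $k\theta$, gives a symmetric probability distribution on $[-\pi/k,\pi/k]$ under which $e^{ika\theta}$ has mean $u^{ka}$ for every integer $a\ge0$. For $0\le j<J$, we mix these distributions with the weight $u^{s_0-j-1}\,du$. This gives a symmetric positive measure $\sigma_j$ with
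$$\int e^{ika\theta}\,d\sigma_j(\theta)=\frac1{s_0+ka-j}\qquad(a\ge0).$$
Its mass is $1/(s_0-j)\le1/(J-j)$. Define the real functions
$$\Phi_j(s)=\int_\rho^1u^{s-j-1}\,du+\rho^{s-j}\int e^{i(s-s_0)\theta}\,d\sigma_j(\theta),$$
$$P_y(s)=\tau^y\beta^s\,\Pi(s)\left(1-\sum_{j=0}^{J-1}\gamma_j\Phi_j(s)\right).$$
Note that $P_y(s)=0$ for $s<J$.

If $k\mid s$ and $s\ge J$, then $\Phi_j(s)=1/(s-j)$, so $P_y(s)=G_y(s)$ by (4.4). If $k\mid s$ and $s<J$, then $rs$ is an integer less than $y$, and both functions vanish. This proves (P-1) for $y\ge1$.

Furthermore, $\Phi_j(s)=\int\zeta^{s-J}\,d\nu_j(\zeta)$ for a measure $\nu_j$ on $[\rho,1]\cup\Gamma$ of total variation at most
$$\frac{1-\rho^{J-j}}{J-j}+\frac{\rho^{J-j}}{J-j}=\frac1{J-j}.$$
By (4.4), Lemma 4.3 applies with $\nu=\sum_j\gamma_j\nu_j$. This proves (P-3) for $y\ge1$.

We now define $P_0=1-\sum_{y\ge1}P_y$. The sum is finite at each $s$, because $J\to\infty$ with $y$. Conditions (P-1) and (P-2) then hold for all $y$, and it remains to prove that $\widehat P_0\ge0$. Since $\tau<1$, the binomial series gives $\sum_{y\ge0}G_y(s)=\beta^s(1+\tau)^{rs}=1$ for every $s$. Hence
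$$\widehat P_0=\widehat G_0-\sum_{y\ge1}(\widehat P_y-\widehat G_y),\qquad\widehat G_0(x)=\left(\frac{\beta-c}p\right)^x\ge\left(1-\frac\epsilon p\right)^x.\tag{4.6}$$

Fix $y\ge1$ again, and let $\Pi_j$ be the polynomial $\Pi(s)/(s-j)$. For every $s\ge0$, including $s=j$, we have
$$\Pi(s)\int_\rho^1u^{s-j-1}\,du=\Pi_j(s)(1-\rho^{s-j}).$$
Together with (4.4), this gives
$$P_y(s)-G_y(s)=\tau^y\sum_j\gamma_j\rho^{-j}\left(\Pi_j(s)(\beta\rho)^s-\int\Pi(s)(\beta\rho e^{i\theta})^se^{-is_0\theta}\,d\sigma_j(\theta)\right).\tag{4.7}$$

Let $V$ be either $\Pi$ or $\Pi_j$. For $0\le s\le y$ we have $|V(s)|\le r^yy^y/y!\le(er)^y$. Taking finite differences, we find that $V(s)=\sum_{h\le y}v_h\binom sh$ with $|v_h|\le(2er)^y$. For $\zeta\in\Gamma$, it follows from (4.3) and (4.5) that the estimator of $V(s)(\beta\zeta)^s$ has absolute value at most
$$(2er)^yp^{-x}\sum_{h\le y}\binom xh(p-2\epsilon)^{x-h}\le\left(\frac{2er}\epsilon\right)^y\left(1-\frac\epsilon p\right)^x.$$
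Here we have used $1\le\epsilon^{h-y}$ and the binomial theorem.

In (4.7) we have $\sum_j\gamma_j\le J\le y$ and $\rho^{-j}\le\rho^{-y}$, and each $\sigma_j$ has mass at most one. Therefore
$$\bigl|\widehat P_y(x)-\widehat G_y(x)\bigr|\le2y\left(\frac{2er\tau}{\epsilon\rho}\right)^y\left(1-\frac\epsilon p\right)^x.$$
The numbers $\rho$ and $\epsilon$ do not depend on $q$. For sufficiently small $q$, the sum of these bounds over $y\ge1$ is thus at most $(1-\epsilon/p)^x$, and (4.6) gives $\widehat P_0\ge0$. $\square$

*Proof of Proposition 4.1(b):* Since $c\le\beta/2$, the set $\Omega$ contains $[0,1]$. Let $P_y(s)=G_y(s)$ for $y<\lceil rs\rceil$, let $P_y(s)=0$ for $y>\lceil rs\rceil$, and determine the remaining term by (P-2). The binomial theorem gives (P-1). We have $P_0=G_0$, whose estimator $((\beta-c)/p)^x$ is nonnegative.

For $s\ge1$ and $y=\lceil rs\rceil$, the term $P_y(s)$ is the remainder in the Taylor expansion of $v^{rs}$ about $v=1-q$, evaluated at $v=1$. It therefore equals $\binom{rs}yq^y\xi^{rs-y}$ for some $\xi\in[1-q,1]$. Since $y-1<rs\le y$, it lies between $0$ and $G_y(s)$.

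Now fix $y\ge1$, and use the notation of Lemma 4.2. We have $P_y(s)=0$ for $s<J$, and $P_y(s)=G_y(s)$ for $s>J$, since then $rs>y$. We also have $P_y(J)=\vartheta\,G_y(J)$ for some $\vartheta\in[0,1]$.

Put $g=\sum_j\gamma_j/(J-j)\le1$. Let $\nu$ consist of the density $\sum_j\gamma_ju^{J-j-1}$ on $[0,1]$, which has mass $g$, together with an atom of mass $(1-\vartheta)(1-g)$ at $0$. Its total mass is at most one. By (4.4), $P_y$ has the form required in Lemma 4.3, the atom contributing only when $s=J$. This proves (P-3). $\square$

For $k\ge3$, Theorem 1.3 leaves a gap between the denominators $1+\sin(\pi/k)$ and $2$. We have not determined the threshold for these $k$ when $n$ is proportional to $N$.
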